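# A CHARACTERIZATION OF P∗-MAPS BY THEIR INTERIOR BANDS, AND THE EXACT ANGLE OF HOLOMORPHY IN THE LINEAR CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac showed that the solution set $\mathcal U(\varepsilon)$ of the central path equations is nonempty for every strictly feasible complementarity problem with a continuous $\mathrm P(\tau,\alpha,\beta)$-map. We ask whether, conversely, the class of the map can be recovered from $\mathcal U$. We prove that a continuous map is a $\mathrm P(\tau,\alpha,\beta)$-map for some $\tau,\alpha$ if and only if $\mathcal U$ has nonempty values and obeys a Harnack-type inequality, uniformly over the strictly feasible translates of the map. The inequality without its error term characterizes $\mathrm P_*$-maps. For affine maps $Mx+q$ it improves to holomorphy: $M$ is a $\mathrm P_*$-matrix if and only if the central paths of all strictly feasible problems with matrix $M$ exist and extend holomorphically to a common sector $|\arg\varepsilon|<\theta$. We determine the largest such $\theta\le\pi$ for every $\mathrm P_*$-matrix. It equals $2\operatorname{arccot}\sqrt K$, where $K$ is the best constant in a one-sided form of the max–min inequality of Zhao and Isac. As an application, the central path of an affine $\mathrm P(\tau,0,0)$ problem can be followed from a well-centered point with $O(\sqrt{1+\tau})$ matrix factorizations per halving of $\varepsilon$, in any dimension.

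**Key words.** complementarity problems, central path, interior band, $\mathrm P_*$-maps, sufficient matrices, holomorphic continuation, topological degree

**AMS subject classifications.** 90C33, 90C51, 30B40

## 1. Introduction

Let $f:R^n\to R^n$ be continuous. The complementarity problem defined by $f$ asks for a vector $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$
A point $x$ with $x>0$ and $f(x)>0$ is called strictly feasible, and so is a problem that has such a point. Zhao and Isac [18] studied the multivalued mapping
$$\mathcal U(\varepsilon)=\{x>0:\ x_if_i(x)=\varepsilon,\ i=1,\dots,n\},\qquad\varepsilon>0,$$
whose values make up the *interior band*. When $\mathcal U$ is single-valued and continuous, the band is the central path.

The existence theory for these objects passes from a hypothesis on $f$ to a conclusion about $\mathcal U$; see Kojima, Megiddo, and Noma [8], Kojima et al. [9], and Gowda and Tawhid [5]. One of the main results of [18] is of this kind. Suppose that for all $z\ne z'$ the differences $u=z'-z$ and $v=f(z')-f(z)$ satisfy
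$$(1+\tau)\max_iu_iv_i+\min_iu_iv_i+\alpha\|u\|^\beta\ge0,\tag{1}$$
where $\tau,\alpha\ge0$ and $0\le\beta<1$. Then strict feasibility alone makes every $\mathcal U(\varepsilon)$ nonempty and every initial part of the band bounded. For $\alpha=0$, inequality (1) is an alternative definition of $\mathrm P_*$-maps [18, 19]. The value of $\tau$ plays no part in these conclusions.

We ask the opposite question. *Can inequality (1), and the constant $\tau$ in it, be read off from $\mathcal U$?*

Inequality (1) is unchanged when $f$ is replaced by a *translate* $x\mapsto f(x+b)+q$, so we consider the bands of all strictly feasible translates together. Their qualitative properties do not suffice. Every strictly feasible translate of $f(x)=(0,\,x_1+x_2)^T$ has a real analytic central path with bounded initial parts, yet (1) fails for large multiples of $u=(2,-1)^T$. We show that quantitative properties give a complete answer.

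(A) *Continuous maps* (Theorem 3.1). For a given $\beta\in[0,1)$, inequality (1) holds with some $\tau,\alpha$ if and only if there are constants $C,\gamma\ge0$ such that, for every strictly feasible translate and every $\varepsilon>0$, the set $\mathcal U(\varepsilon)$ is nonempty and
$$\frac{x_i'}{x_i}+\frac{x_i}{x_i'}\le C+\frac{\gamma\|x'-x\|^\beta}{\varepsilon}\qquad\text{for all }x\in\mathcal U(\varepsilon),\ x'\in\mathcal U(4\varepsilon),\text{ and all }i.\tag{2}$$
The case $\gamma=0$ characterizes $\mathrm P_*$-maps.

(B) *Affine maps* (Theorem 4.1). Fix a matrix $M$ and $\theta\in(0,\pi]$. The central paths of all strictly feasible problems with matrix $M$ exist and extend holomorphically to the sector $|\arg\varepsilon|<\theta$ if and only if
$$\cot^2(\theta/2)\,\max_iu_i(Mu)_i+\min_iu_i(Mu)_i\ge0$$
for every $u$ such that $\max\{u_i,(Mu)_i\}>0$ for all $i$.

Thus the max–min constant measures an angle. Statement (B) also characterizes the $\mathrm P_*$-matrices by a complex analytic property. By Väliaho's theorem [17], these are the sufficient matrices of Cottle, Pang, and Venkateswaran [2]. The statement is reminiscent of Löwner's theorem [11], in which a monotonicity condition is likewise equivalent to a holomorphic continuation.

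The closest earlier results known to us are the following. Kojima et al. [9] bound Newton directions, and hence the first derivative of the central path, in terms of the usual $\mathrm P_*$ constant $\kappa$. Stoer and Wechs [15] study the analyticity of interior-point paths of sufficient problems, including their behavior at the endpoint. De Loera, Sturmfels, and Vinzant [3] treat the central path of a linear program as a complex algebraic curve and exploit the fact that its points over real $\varepsilon$ are real. A fact of that kind is also the starting point of our continuation argument. E.-Nagy and Végh [4] recently gave a new algebraic characterization of sufficient matrices. We know of no earlier converse such as (A), and of no determination of the angle in (B).

The continuation in (B) is obtained from the homotopy invariance of the degree, which is also the tool of [18]. We apply it in $\mathbb C^n$, where degree one gives uniqueness as well as existence. The converse combines the theorems of Bézout and Bloch with an exact computation of the largest argument that a component of a central path can have.

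The continuation has an algorithmic consequence (Theorem 4.2). For an affine map satisfying (1) with $\alpha=0$, Taylor extrapolation from a well-centered point halves $\varepsilon$ in $O(\sqrt{1+\tau})$ iterations, whatever the dimension. Each iteration needs one factorization and logarithmically many back substitutions. One may always take $1+\tau=(1+\kappa)n$. Hence the order of this iteration bound never exceeds that of the classical bound $O((1+\kappa)\sqrt n)$ of [9], or that of the recent bound $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ of Ma, Végh, and Vladu [12].

Section 2 collects definitions and known results. Section 3 proves (A). Section 4 proves (B) and draws its consequences, and section 5 contains closing remarks.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $[t]_+=\max\{t,0\}$. The imaginary unit is $\mathrm i$, and arguments and square roots are principal values. A dot denotes differentiation with respect to $\varepsilon$. We write
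$$S_\theta=\{\varepsilon\in\mathbb C\setminus\{0\}:\ |\arg\varepsilon|<\theta\}.$$
A signature matrix is a diagonal matrix with diagonal entries $\pm1$.

## 2. Preliminaries

**DEFINITION 2.1** [18, 19]. *Let $\tau,\alpha\ge0$ and $0\le\beta<1$. A map $f:R^n\to R^n$ is a $\mathrm P(\tau,\alpha,\beta)$-map if* (1) *holds for all $z\ne z'$. It is a $\mathrm P_*$-map with constant $\kappa\ge0$ if, in the same notation,*
$$\sum_i[-u_iv_i]_+\le(1+\kappa)\sum_i[u_iv_i]_+\qquad\text{for all }z\ne z'.$$
*The same names apply to a matrix $M$ when they apply to the map $x\mapsto Mx$.*

The constant $\kappa$ is four times the one used in [9]. Comparing sums with maxima shows that the $\mathrm P_*$-maps are exactly the maps that are $\mathrm P(\tau,0,0)$ for some $\tau$. For $n\ge2$ one may take $1+\tau=(1+\kappa)(n-1)$.

If $M$ is a $\mathrm P_*$-matrix, then
$$u_i(Mu)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad u_i(Mu)_i=0\ \text{ for all }i.\tag{3}$$
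In particular, $D+M$ is nonsingular for every positive diagonal matrix $D$.

We shall also use the following remark without comment. For $K\ge0$ and $p\in R^n$, the inequalities $K\max_ip_i+\min_ip_i\ge0$ and $-\min_ip_i\le K[\max_ip_i]_+$ are equivalent, because both fail when $\max_ip_i<0$.

**LEMMA 2.1** [18, Theorem 4.3 and Corollary 4.7]. *Let $f$ be a continuous $\mathrm P(\tau,\alpha,\beta)$-map whose complementarity problem is strictly feasible. Then $\mathcal U(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$. If $f$ is a $\mathrm P_*$-map, each $\mathcal U(\varepsilon)$ is a single point.*

In the next lemma $\mathbb C^n$ is identified with $R^{2n}$.

**LEMMA 2.2** [10, 14]. *Let $\Omega\subset\mathbb C^n$ be a bounded domain. Let $H$ be a $\mathbb C^n$-valued map that is holomorphic near $\overline\Omega$ and has no zero on $\partial\Omega$. Then $\deg(H,\Omega,0)=1$ if and only if $H$ has exactly one zero in $\Omega$ and its Jacobian there is nonsingular.*

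The last lemma is a standard consequence of Bloch's theorem.

**LEMMA 2.3.** *There is an absolute constant $B$ with the following property. Let $h$ be holomorphic and without zeros in the disc $|z-z_0|<r$. If $h$ is constant, or takes no value at more than $N$ points, then $|h'(z_0)/h(z_0)|\le BN/r$.*

*Proof.* Let $g$ be a holomorphic logarithm of $h$. By Bloch's theorem [1, Chapter XII], the image of $g$ contains a disc of radius $cr|g'(z_0)|$, where $c>0$ is an absolute constant. A disc of radius larger than $\pi N$ contains $N+1$ points that differ by multiples of $2\pi\mathrm i$, and $h$ has the same value at their preimages. Hence $cr|g'(z_0)|\le\pi N$. $\square$

## 3. Ascending pairs and a characterization of P(τ, α, β)-maps

When a point moves along the band toward larger $\varepsilon$, at least one of $x_i$ and $f_i(x)$ increases for each $i$. We give this sign condition a name.

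**DEFINITION 3.1.** *A pair $(u,v)\in R^n\times R^n$ is ascending if $\max\{u_i,v_i\}>0$ for every $i$.*

For positive numbers $x,y,x',y'$, put $w=xy$, $w'=x'y'$, and $r=x'/x$. Then
$$(x'-x)(y'-y)=w+w'-wr-\frac{w'}{r}\le\big(\sqrt{w'}-\sqrt w\big)^2.\tag{4}$$
The following lemma shows that every ascending pair can be placed on a band.

**LEMMA 3.1.** *Let $\varepsilon>0$, and let $u,v\in R$ satisfy $\max\{u,v\}>0$ and $uv\le\varepsilon$. Then there are $x,y>0$ such that*
$$x+u>0,\qquad y+v>0,\qquad xy=\varepsilon,\qquad(x+u)(y+v)=4\varepsilon .$$
*If $u>0$, one can take $x\le u$.*

*Proof.* By symmetry we may assume $u>0$. The function $x\mapsto4\varepsilon/(x+u)-\varepsilon/x$ tends to $-\infty$ as $x\downarrow0$ and equals $\varepsilon/u\ge v$ at $x=u$. It therefore takes the value $v$ at some $x\in(0,u]$. Put $y=\varepsilon/x$. $\square$

**THEOREM 3.1.** *Let $f:R^n\to R^n$ be continuous and let $0\le\beta<1$. The following statements are equivalent.*

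(i) *$f$ is a $\mathrm P(\tau,\alpha,\beta)$-map for some $\tau,\alpha\ge0$.*

(ii) *There are $C,\gamma\ge0$ such that, for every strictly feasible translate of $f$ and every $\varepsilon>0$, the set $\mathcal U(\varepsilon)$ is nonempty and* (2) *holds.*

*Moreover,* (ii) *holds with $\gamma=0$ and some $C$ if and only if $f$ is a $\mathrm P_*$-map.*

*Proof.* Assume (i). Every translate $g$ of $f$ satisfies (1), so Lemma 2.1 gives nonemptiness. Let $x\in\mathcal U(\varepsilon)$ and $x'\in\mathcal U(4\varepsilon)$, and put $r_i=x_i'/x_i$. By (4),
$$p_i:=(x_i'-x_i)(g_i(x')-g_i(x))=\varepsilon\Big(5-r_i-\frac4{r_i}\Big)\le\varepsilon.\tag{5}$$
It follows from (1) that
$$\varepsilon(r_i+1/r_i)\le5\varepsilon-p_i\le(6+\tau)\varepsilon+\alpha\|x'-x\|^\beta .$$
This is (2) with $C=6+\tau$ and $\gamma=\alpha$.

Now assume (ii). Let $z\ne z'$, $u=z'-z$, and $v=f(z')-f(z)$. For any $x,y\in R^n$, the translate
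$$g(\cdot)=f(\cdot+z-x)+y-f(z)\tag{6}$$
satisfies $g(x)=y$ and $g(x+u)=y+v$. We proceed in two steps.

*Step 1: ascending pairs.* Suppose that $(u,v)$ is ascending, and let $\varepsilon>[\max_iu_iv_i]_+$. Choose $x,y$ by applying Lemma 3.1 in each coordinate. For the translate (6) we have $x\in\mathcal U(\varepsilon)$ and $x+u\in\mathcal U(4\varepsilon)$. By (5) and (2),
$$-u_iv_i\le4\varepsilon(r_i+1/r_i)\le4C\varepsilon+4\gamma\|u\|^\beta .$$
Letting $\varepsilon$ decrease, we obtain
$$-\min_iu_iv_i\le4C[\max_iu_iv_i]_++4\gamma\|u\|^\beta\qquad\text{whenever }(u,v)\text{ is ascending.}\tag{7}$$
This inequality then holds for every translate of $f$ as well.

*Step 2: arbitrary pairs.* Since $f$ is continuous, it suffices to prove (1) when all $u_i\ne0$. Let
$$\varepsilon>[\max_iu_iv_i]_++\gamma\|u\|^\beta.\tag{8}$$
If $u_i>0$, apply Lemma 3.1 to $(u_i,v_i)$. If $u_i<0$, apply it to $(-u_i,-v_i)$ and exchange the roles of the two resulting points. This gives a translate $g$ of the form (6) for which $x$ and $x'=x+u$ are strictly feasible and
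$$\{x_ig_i(x),\ x_i'g_i(x')\}=\{\varepsilon,4\varepsilon\},\qquad x_i\le2|u_i|,\qquad x_i'\le2|u_i|\qquad\text{for all }i.$$

By (ii), this translate has a point $x''\in\mathcal U(9\varepsilon)$. Put
$$\Lambda=\max_i\Big(\frac{x_i''}{x_i}+\frac{x_i}{x_i''}\Big).$$
Every complementary product is larger at $x''$ than at $x$, so the pair $(x''-x,\ g(x'')-g(x))$ is ascending. By (4), its coordinate products are all at most $4\varepsilon$, and one of them is at most $(13-\Lambda)\varepsilon$. Also $\|x''-x\|\le\Lambda\|x\|\le2\Lambda\|u\|$. Hence (7) and (8) give
$$\Lambda\le13+16C+8\Lambda^\beta .$$
Because $\beta<1$, we conclude that $\Lambda\le\Lambda_0$, where $\Lambda_0\ge 2$ depends only on $C$ and $\beta$.

The same argument applies with $x'$ in place of $x$. Therefore $\Lambda_0^{-2}\le x_i'/x_i\le\Lambda_0^2$, and (4) yields $-u_iv_i\le5\Lambda_0^2\varepsilon$ for all $i$. Put $1+\tau=5\Lambda_0^2$ and let $\varepsilon$ decrease to the right-hand side of (8). We find
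$$-\min_iu_iv_i\le(1+\tau)\big([\max_iu_iv_i]_++\gamma\|u\|^\beta\big).$$
If $\max_iu_iv_i\ge0$, this is (1) with $\alpha=(1+\tau)\gamma$. Otherwise all the products are at least $-(1+\tau)\gamma\|u\|^\beta$. In both cases (1) holds with $\alpha=(2+\tau)(1+\tau)\gamma$.

The formulas relating $\alpha$ and $\gamma$ in the two directions prove the last assertion. $\square$

*Remark 3.1.* Condition (ii) does not assume that $\mathcal U$ is single-valued. When $\gamma=0$, single-valuedness follows from the theorem and Lemma 2.1.

## 4. The sector of holomorphy for affine maps

In this section $f(x)=Mx+q$ with $M\in R^{n\times n}$. The translates of $f$ are obtained by varying $q$. We call $q\in R^n$ *admissible* if the problem with data $(M,q)$ is strictly feasible.

### 4.1. The exact angle

**THEOREM 4.1.** *Let $M\in R^{n\times n}$, let $0<\theta\le\pi$, and put $K=\cot^2(\theta/2)$. The following statements are equivalent.*

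(i) *Whenever $(u,Mu)$ is ascending,*
$$K\max_iu_i(Mu)_i+\min_iu_i(Mu)_i\ge0.\tag{9}$$

(ii) *For every admissible $q$ there is a differentiable curve $x(\cdot)$ on $(0,\infty)$ such that $\mathcal U(\varepsilon)=\{x(\varepsilon)\}$ and*
$$\Big|\frac{2\varepsilon\dot x_i(\varepsilon)}{x_i(\varepsilon)}-1\Big|\le\frac1{\sin(\theta/2)}\qquad\text{for all }\varepsilon>0\text{ and all }i.$$

(iii) *For every admissible $q$ there is a holomorphic map $x:S_\theta\to\mathbb C^n$ such that $\mathcal U(\varepsilon)=\{x(\varepsilon)\}$ for all $\varepsilon>0$.*

No bound on the continuation is assumed in (iii). We prove the theorem after two lemmas. The first is a sharper version, for matrices, of Step 2 above.

**LEMMA 4.1.** *If statement* (i) *of Theorem* 4.1 *holds, then $M$ is a $\mathrm P(\tau,0,0)$-matrix with $\tau=2+4K$.*

*Proof.* For $u\in R^n$ and a positive diagonal matrix $D$, put
$$s=Du+D^{-1}Mu,\qquad t=Du-D^{-1}Mu,\qquad p_i=u_i(Mu)_i=\tfrac14(s_i^2-t_i^2).$$
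If $s>0$, then $(u,Mu)$ is ascending, and (9) gives $t_j^2=s_j^2-4p_j\le(1+K)\|s\|_\infty^2$ for all $j$.

Suppose that $D^2+M$ is nonsingular. Then $s$ ranges over $R^n$ and $t$ is a linear function of $s$, so the bound extends to all $s\ge0$. Splitting a general $s$ into its positive and negative parts, we obtain
$$\|t\|_\infty\le2\sqrt{1+K}\,\|s\|_\infty\qquad\text{for all }u.\tag{10}$$
Such matrices $D$ are dense among the positive diagonal matrices, so (10) holds for every $D$.

Now fix $u$, an index $j$ with $p_j<0$, and a number $P>[\max_ip_i]_+$. As $D_{ii}$ varies, the infimum of $|s_i|$ is $2\sqrt{[p_i]_+}$, and $s_j$ takes all real values. We can thus choose $D$ so that $\|s\|_\infty=s_j=2\sqrt P$. Then (10) gives $4P-4p_j\le16(1+K)P$, that is, $-p_j\le(3+4K)P$. Let $P$ decrease to $[\max_ip_i]_+$. $\square$

We now turn to complex solutions of the central path equations
$$x_i(Mx+q)_i=\varepsilon,\qquad i=1,\dots,n,\tag{11}$$
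where $q$ is real and $\varepsilon\in S_\pi$. For such a solution we write
$$y=Mx+q,\qquad\zeta=\sqrt\varepsilon,\qquad\psi=\arg\zeta,\qquad a=x/\zeta,\qquad\varphi_i=\arg a_i .$$
Thus $a_i\ne0$, $x_i=\zeta a_i$, and $y_i=\zeta/a_i$. Two observations will be used.

First, $\operatorname{Im}y=M\operatorname{Im}x$, and
$$\operatorname{Im}(\zeta a_i)\operatorname{Im}(\zeta/a_i)=|\zeta|^2\sin(\psi+\varphi_i)\sin(\psi-\varphi_i)=|\zeta|^2(\sin^2\psi-\sin^2\varphi_i).\tag{12}$$

Second, suppose that $\operatorname{Re}a>0$. Put $c=\operatorname{Re}(1/\zeta)>0$ and $\tilde x=c^{-1}\operatorname{Re}a$. Taking real parts in $1/a_i=(Ma)_i+q_i/\zeta$ gives $(M\tilde x+q)_i=c^{-1}\operatorname{Re}(1/a_i)$. Hence
$$\tilde x>0,\qquad M\tilde x+q>0,\qquad\tilde x_i(M\tilde x+q)_i=c^{-2}\cos^2\varphi_i\le c^{-2}.\tag{13}$$
In particular, $q$ is then admissible.

**LEMMA 4.2.** *Suppose that statement* (i) *of Theorem* 4.1 *holds and that $q$ is admissible. For each $\varepsilon\in S_\theta$, the system* (11) *has exactly one solution $x(\varepsilon)$ with $\operatorname{Re}a>0$. This solution is holomorphic in $\varepsilon$, it is the unique point of $\mathcal U(\varepsilon)$ when $\varepsilon>0$, and it satisfies*
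$$|\sin\varphi_i|\le\frac{|\sin\psi|}{\sin(\theta/2)},\qquad i=1,\dots,n.\tag{14}$$

*Proof.* By Lemma 4.1, $M$ is a $\mathrm P(\tau,0,0)$-matrix for some $\tau$. The parameter $\zeta$ ranges over the convex sector $S_{\theta/2}$. In the variable $a$, the system (11) reads $H(a,\zeta)=0$, where
$$H_i(a,\zeta)=a_i(Ma+q/\zeta)_i-1 .$$

We first prove (14) for every zero of $H$ with $\operatorname{Re}a\ge0$. If $\psi=0$, it follows from (12) and (3). If $\psi>0$, then $\psi+|\varphi_i|\in(0,\pi)$ for all $i$, so the pair $(\operatorname{Im}x,\operatorname{Im}y)$ is ascending. If $\psi<0$, its negative is ascending. In either case, (9) and (12) give
$$\sin^2\varphi_j-\sin^2\psi\le K\max_i(\sin^2\psi-\sin^2\varphi_i)\le K\sin^2\psi\qquad\text{for all }j .$$
Since $1+K=1/\sin^2(\theta/2)$, this is (14). The right-hand side of (14) is less than $1$, so such a zero actually satisfies $\operatorname{Re}a>0$.

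Next we bound these zeros. Let $\bar x$ be the point of $\mathcal U(1)$ given by Lemma 2.1, let $\bar y=M\bar x+q$, and let $\tilde x$ be as in (13). Then
$$(\tilde x_i-\bar x_i)\,(M(\tilde x-\bar x))_i\le1+c^{-2}-\tilde x_i\bar y_i\qquad\text{for all }i.$$
The $\mathrm P(\tau,0,0)$ inequality therefore gives $\tilde x_j\bar y_j\le(2+\tau)(1+c^{-2})$ for all $j$. Since $|a_j|=c\tilde x_j/\cos\varphi_j$, it follows from (14) that the zeros in question remain bounded while $\zeta$ stays in a compact subset of $S_{\theta/2}$.

Fix $\zeta\in S_{\theta/2}$ and let $\Omega=\{a\in\mathbb C^n:\operatorname{Re}a>0,\ \|a\|<r\}$. For all large $r$, we have shown that $H(\cdot,\zeta')$ has no zero on $\partial\Omega$ for any $\zeta'$ on the segment from $1$ to $\zeta$. By homotopy invariance,
$$\deg(H(\cdot,\zeta),\Omega,0)=\deg(H(\cdot,1),\Omega,0).$$
By (14), the zeros of $H(\cdot,1)$ in $\Omega$ are real, so $\bar x$ is the only one. The Jacobian at $\bar x$ is $\bar X(\bar X^{-2}+M)$ with $\bar X=\operatorname{diag}(\bar x)$, and it is nonsingular. Thus the degree is $1$.

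By Lemma 2.2, $H(\cdot,\zeta)$ has exactly one zero with $\operatorname{Re}a>0$, and its Jacobian there is nonsingular. The implicit function theorem and this uniqueness show that the zero is holomorphic in $\zeta$. For $\varepsilon>0$, the point of $\mathcal U(\varepsilon)$ is a solution with $\operatorname{Re}a>0$, so it equals $x(\varepsilon)$. $\square$

*Proof of Theorem* 4.1. We begin with two remarks. If $x_iy_i=\varepsilon>0$ and $y_iu_i+x_iv_i=1$, then
$$4\varepsilon u_iv_i=1-\Big(\frac{2\varepsilon u_i}{x_i}-1\Big)^2.\tag{15}$$

Also, each of (ii) and (iii) implies that
$$D+M\ \text{ is nonsingular for every positive diagonal }D.\tag{16}$$
Indeed, suppose that $(D+M)u=0$ with $u\ne0$. Choose $x_i>[-u_i]_+$ with $x_i(x_i+u_i)=1/D_{ii}$, and choose $q$ so that $(Mx+q)_i=1/x_i$. Then $(M(x+u)+q)_i=1/(x_i+u_i)$, and so $\mathcal U(1)$ contains both $x$ and $x+u$.

(i) $\Rightarrow$ (ii) and (iii). Statement (iii) is contained in Lemma 4.2. For $\varepsilon>0$, put $u=\dot x(\varepsilon)$ and $v=Mu$. Differentiating (11) gives $y_iu_i+x_iv_i=1$, so $(u,v)$ is ascending. By (15) we have $4\varepsilon u_iv_i\le1$ for all $i$, and then (9) gives $4\varepsilon u_iv_i\ge-K$ for all $i$. By (15) again, this is the bound in (ii).

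(ii) $\Rightarrow$ (i). Let $(u,v)$ be ascending with $v=Mu$. Take $P>[\max_iu_iv_i]_+$ and $\varepsilon=1/(4P)$. For each $i$ there are $x_i,y_i>0$ with
$$x_iy_i=\varepsilon,\qquad y_iu_i+x_iv_i=1.$$
To see this when $u_i>0$, note that $\xi\mapsto\varepsilon u_i/\xi+\xi v_i$ tends to $\infty$ as $\xi\downarrow0$, while its infimum on $(0,\infty)$ is at most $2\sqrt{\varepsilon[u_iv_i]_+}<1$. The case $v_i>0$ is symmetric.

The vector $q=y-Mx$ is admissible, and $x=x(\varepsilon)$. Both $u$ and $\dot x(\varepsilon)$ solve the linear system obtained by differentiating (11), so they coincide by (16). Now (15) and (ii) give $-u_iv_i\le KP$ for all $i$. Letting $P$ decrease proves (9).

(iii) $\Rightarrow$ (i). The argument has three steps.

*Step 1: a bound that is uniform in $q$.* Let $q$ be admissible. By the identity theorem, $x(\varepsilon)$ solves (11) throughout $S_\theta$. In particular, its components have no zeros.

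Let $V\subset\mathbb C^{n+1}$ be the algebraic set of all $(x,\varepsilon)$ satisfying (11). By (16) and the implicit function theorem, $V$ coincides with the graph of $x(\cdot)$ near the point $(x(1),1)$. The irreducible component $\Gamma$ of $V$ through this point is therefore a curve, and it contains the whole graph by the identity theorem. Since $V$ is defined by $n$ equations of degree at most two, Bézout's inequality [7] gives $\deg\Gamma\le2^n$. A hyperplane $x_j=\text{const}$ either contains $\Gamma$ or meets it in at most $2^n$ points. Hence each $x_j(\cdot)$ is constant or takes no value at more than $2^n$ points.

Let $0\le\theta'<\theta$. There is $c'>0$ such that $S_\theta$ contains the disc of radius $c'|\varepsilon|$ about every $\varepsilon\ne0$ with $|\arg\varepsilon|\le\theta'$. Lemma 2.3 now gives
$$\Big|\frac{\varepsilon\dot x_j(\varepsilon)}{x_j(\varepsilon)}\Big|\le\frac{B2^n}{c'}\qquad\text{for }|\arg\varepsilon|\le\theta',\text{ all }j,\text{ and all admissible }q.\tag{17}$$

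Taking $\theta'=0$, we see that (ii) holds for some positive angle, and hence so does (i). Let $\theta_0\in(0,\pi]$ be the largest angle for which (i) holds, and put $K_0=\cot^2(\theta_0/2)$. It remains to show that $\theta_0\ge\theta$. Suppose instead that $\theta_0<\theta$. Then $\theta_0<\pi$ and $K_0>0$. On $S_{\theta_0}$, the maps in (iii) agree with those given by Lemma 4.2.

*Step 2: the largest argument.* For $0<\psi<\theta_0/2$, define
$$G(\psi)=\sup\big\{\,\big|\arg\big(e^{-\mathrm i\psi}x_j(e^{2\mathrm i\psi})\big)\big|:\ q\text{ admissible},\ 1\le j\le n\big\}.$$
We claim that
$$G(\psi)=\arcsin\big(\sqrt{1+K_0}\,\sin\psi\big).\tag{18}$$
The inequality "$\le$" is (14). For the reverse inequality, let $0<K'<K_0$. There is an ascending pair $(u,v)$ with $v=Mu$ whose products $p_i=u_iv_i$ satisfy
$$K'\max_ip_i<-\min_ip_i\le K_0\max_ip_i .$$
Thus $\max_ip_i>0$, and after multiplying $u$ by a positive number we may assume that $\max_ip_i=\sin^2\psi$. Then
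$$0\le\sin^2\psi-p_i\le(1+K_0)\sin^2\psi<1 .$$
Define $\chi_i\in[0,\pi/2)$ by $\sin^2\chi_i=\sin^2\psi-p_i$, and put $\zeta=e^{\mathrm i\psi}$. Define $a\in\mathbb C^n$ by
$$a_i=\frac{u_ie^{\mathrm i\chi_i}}{\sin(\psi+\chi_i)}\quad\text{if }u_i>0,\qquad\qquad\frac1{a_i}=\frac{v_ie^{\mathrm i\chi_i}}{\sin(\psi+\chi_i)}\quad\text{otherwise}.$$
In the second case $v_i>0$. Hence $\operatorname{Re}a_i>0$ and $|\arg a_i|=\chi_i$ in both cases.

Put $x_i=\zeta a_i$ and $y_i=\zeta/a_i$. By (12), $\operatorname{Im}x_i\operatorname{Im}y_i=u_iv_i$. In the first case $\operatorname{Im}x_i=u_i>0$, and in the second $\operatorname{Im}y_i=v_i>0$. It follows that $\operatorname{Im}x=u$ and $\operatorname{Im}y=v$. Therefore $q=y-Mx$ is real, and it is admissible by (13). By the uniqueness in Lemma 4.2, $x$ is the value at $\zeta^2$ of the continued central path for this $q$.

At an index $j$ where $p_j$ is smallest, we have $\sin^2\chi_j>(1+K')\sin^2\psi$. Letting $K'\uparrow K_0$ proves (18).

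*Step 3: the contradiction.* The derivative of $\psi\mapsto\arg(e^{-\mathrm i\psi}x_j(e^{2\mathrm i\psi}))$ is $\operatorname{Re}(2\varepsilon\dot x_j/x_j)-1$, evaluated at $\varepsilon=e^{2\mathrm i\psi}$. By (17) with $\theta'=\theta_0$, these functions have a common Lipschitz constant on $(0,\theta_0/2)$. Hence $G$ is Lipschitz on that interval. On the other hand, (18) gives
$$G'(\psi)=\frac{\cos\psi}{\sqrt{\sin^2(\theta_0/2)-\sin^2\psi}}\longrightarrow\infty\qquad\text{as }\psi\uparrow\theta_0/2,$$
because $\theta_0/2<\pi/2$. This contradiction completes the proof. $\square$

### 4.2. P∗-matrices

Theorem 4.1 and Lemma 4.1 immediately give a characterization of sufficient matrices.

**COROLLARY 4.1.** *A real matrix $M$ is a $\mathrm P_*$-matrix if and only if there is $\theta\in(0,\pi]$ such that, for every admissible $q$, the central path exists and extends holomorphically to $S_\theta$.*

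The constant of Zhao and Isac is determined exactly once changes of sign are allowed.

**COROLLARY 4.2.** *Let $\tau\ge0$ and $\theta=2\arcsin(1/\sqrt{2+\tau})$. Then $M$ is a $\mathrm P(\tau,0,0)$-matrix if and only if statement* (iii) *of Theorem* 4.1 *holds for $\Sigma M\Sigma$, for every signature matrix $\Sigma$. If that statement holds for $M$ alone, then $M$ is a $\mathrm P(4\tau+6,0,0)$-matrix.*

*Proof.* Here $\cot^2(\theta/2)=1+\tau$. Replacing $(M,u)$ by $(\Sigma M\Sigma,\Sigma u)$ leaves the products $u_i(Mu)_i$ unchanged. If all $u_i\ne0$, some $\Sigma$ makes $\Sigma u>0$, and the corresponding pair is then ascending. Such vectors $u$ are dense. Thus the $\mathrm P(\tau,0,0)$ inequality is equivalent to statement (i) of Theorem 4.1 for all the matrices $\Sigma M\Sigma$. The last assertion follows from Lemma 4.1. $\square$

In terms of $\kappa$, the guaranteed angle necessarily depends on the dimension.

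**COROLLARY 4.3.** *Let $n\ge2$, and let $M$ be a $\mathrm P_*$-matrix with constant $\kappa$. For every admissible $q$, the central path extends holomorphically to*
$$|\arg\varepsilon|<2\operatorname{arccot}\sqrt{(1+\kappa)(n-1)} .$$
*For positive semidefinite $M$, this is the sector $|\arg\varepsilon|<2\arcsin(1/\sqrt n)$. For each $n$ and $\kappa$, no larger angle is valid for all such $M$ and $q$.*

*Proof.* The first statement holds because one may take $1+\tau=(1+\kappa)(n-1)$. For the last, let $\sigma=2\sqrt{(1+\kappa)/(n-1)}$ and define
$$(Mu)_l=u_l\quad(l<n),\qquad(Mu)_n=u_n-\sigma\sum_{l<n}u_l .$$
Then
$$-u_n(Mu)_n\le\frac{\sigma^2}4\Big(\sum_{l<n}u_l\Big)^2\le(1+\kappa)\sum_{l<n}u_l^2,$$
so $M$ is a $\mathrm P_*$-matrix with constant $\kappa$. Take $u_l=1$ for $l<n$ and $u_n=\sigma(n-1)/2$. The pair $(u,Mu)$ is ascending, its largest product is $1$, and its smallest is $-(1+\kappa)(n-1)$. Now apply Theorem 4.1. $\square$

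*Remark 4.1.* For $n=2$ the singularities in this example are explicit. With $q=(0,1)^T$, the central path is
$$x_1=\sqrt\varepsilon,\qquad x_2=\tfrac12\Big(\sigma\sqrt\varepsilon-1+\sqrt{(\sigma\sqrt\varepsilon-1)^2+4\varepsilon}\Big).$$
It has branch points at $\sqrt\varepsilon=1/(\sigma\pm2\mathrm i)$. They lie on the rays $|\arg\varepsilon|=2\operatorname{arccot}(\sigma/2)$, which bound the sector of Corollary 4.3.

### 4.3. Following the path

Power series extrapolation is a familiar device in interior-point methods [13, 16]. Lemma 4.2 supplies a radius of convergence and coefficient bounds in which the dimension does not appear.

Let $M$ be a $\mathrm P(\tau,0,0)$-matrix with $\tau$ known, and let $x^0$ be strictly feasible. For each iterate write $y^k=Mx^k+q$ and $w_i^k=x_i^ky_i^k$. Put
$$\omega=\frac{\max_iw_i^0}{\min_iw_i^0},\qquad\rho=\frac1{\sqrt{1+2\omega(1+\tau)}},\qquad m_k=3+\lceil\log_2(k+1)\rceil .$$
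Given $x^k$, let $\xi(t)$ be the solution near $t=0$ of
$$\xi_i(t)\,(M\xi(t)+q)_i=(1-t)^2w_i^k\quad(i=1,\dots,n),\qquad\xi(0)=x^k.\tag{19}$$
Define $x^{k+1}$ to be the value at $t=\rho/4$ of the Taylor polynomial of $\xi$ of degree $m_k$.

Comparing powers of $t$ in (19) gives the Taylor coefficients one after another. Each solves a linear system with the same matrix $\operatorname{diag}(y^k)+\operatorname{diag}(x^k)M$. An iteration thus needs one factorization and $m_k$ back substitutions.

**THEOREM 4.2.** *Under these assumptions, and in exact arithmetic, all iterates are strictly feasible and $w^k\le2e^{-\rho k/2}w^0$. In particular, $\max_iw_i^k\le\varepsilon$ as soon as*
$$k\ge2\sqrt{1+2\omega(1+\tau)}\ \log\frac{2\max_iw_i^0}{\varepsilon}.$$

*Proof.* Assume inductively that $x^k$ is strictly feasible and that $\max_iw_i^k\le2\omega\min_iw_i^k$. Let $W=\operatorname{diag}(w^k)$. The matrix $W^{-1}M$ satisfies (9) with $K=2\omega(1+\tau)$, which corresponds to $\sin(\theta/2)=\rho$. Moreover, (19) is the system (11) for the data $(W^{-1}M,W^{-1}q)$ with $\zeta=1-t$.

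The disc $|\zeta-1|<\rho$ lies in $S_{\theta/2}$. Hence Lemma 4.2 gives, for $|t|<\rho$,
$$\xi_i(t)=x_i^k(1-t)h_i(t),\qquad(M\xi(t)+q)_i=y_i^k(1-t)/h_i(t),$$
where $h_i$ is holomorphic, $\operatorname{Re}h_i>0$, $h_i(0)=1$, and $h_i$ is real for real $t$.

Let $h$ be either $h_i$ or $1/h_i$. By Carathéodory's inequality for functions with positive real part, the $l$th Taylor coefficients of $h$ and of $1/h$ have modulus at most $2\rho^{-l}$. At $t=\rho/4<1/6$ this gives $1/h\le5/3$, and so $(1-t)h\ge1/2$. The $l$th coefficient of $(1-t)h$ has modulus at most $4\rho^{-l}$. Truncation after degree $m_k$ therefore causes a relative error of at most
$$2\sum_{l>m_k}4\cdot4^{-l}=\tfrac83\,4^{-m_k}\le\frac1{24(k+1)^2}=:\delta_k .$$

Since $f$ is affine, $y^{k+1}$ is the corresponding truncation of $M\xi(t)+q$. Thus $x^{k+1}$ is strictly feasible, and
$$(1-\delta_k)^2\le\frac{w_i^{k+1}}{(1-\rho/4)^2w_i^k}\le(1+\delta_k)^2 .$$
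Now $\sum_k\delta_k<1/14$. Multiplying these inequalities over all steps so far shows that $w_i^{k+1}/((1-\rho/4)^{2k+2}w_i^0)$ lies between $(13/14)^2$ and $e^{1/7}$. The ratio of these two numbers is less than $2$. This closes the induction and gives the stated bound. $\square$

*Remark 4.2.* The constant $\tau$ can stay bounded while $\kappa$ grows with $n$. Discounted turn-based stochastic games lead to matrices
$$M=\Sigma(I-\lambda P)(I-\lambda Q)^{-1}\Sigma,$$
where $P$ and $Q$ are stochastic, $\Sigma$ is a signature matrix, and $0<\lambda<1$. Hansen and Ibsen-Jensen [6] showed that $\kappa$ can be of order $n/(1-\lambda)^2$ for these matrices.

Write $u=\Sigma(I-\lambda Q)z$ with $\|z\|_\infty=1$. Then
$$u_i(Mu)_i=(z_i-\lambda(Qz)_i)(z_i-\lambda(Pz)_i).$$
This is at least $-1$ for every $i$, and at least $(1-\lambda)^2$ where $|z_i|=1$. So one may take $1+\tau=(1-\lambda)^{-2}$. The central paths are then holomorphic in a sector of angle of order $1-\lambda$, independently of $n$.

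## 5. Conclusions

We have shown that the max–min inequality of Zhao and Isac can be recovered from the multivalued mapping for whose study they used it. For continuous maps it is equivalent to nonemptiness together with a Harnack-type inequality for the bands of all strictly feasible translates. For affine maps its one-sided form is equivalent, with exact constants, both to a bound on the logarithmic derivative of the central paths and to their holomorphy in a common sector.

The results have three limitations. The constants in the converse part of Theorem 3.1 have not been optimized. The angle in Theorem 4.1 is the largest one in $(0,\pi]$ that is common to all admissible $q$, and an individual path may extend further. Finally, the continuation relies on the identity $\operatorname{Im}f(x)=M\operatorname{Im}x$. It cannot hold for all continuous $\mathrm P_*$-maps, since an increasing piecewise linear function of one variable can already have a central path with a corner. We leave open which nonlinear maps have central paths that are holomorphic in a common sector.
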